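# A Short Proof of Information Relaxation Duality for Infinite Horizon Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the duality theorem of Brown and Haugh for discounted dynamic programs with bounded costs, Borel state and action spaces, and an optimal stationary policy. The theorem concerns lower bounds obtained by replacing the state transitions, reweighting costs by likelihood ratios, and relaxing the information constraint. The original proof changes measure between laws of whole trajectories. We use instead a telescoping sum along one trajectory, adapted from off-policy reinforcement learning, which gives the bias of the reweighted cost exactly. Weak duality follows if the new transitions cover those of an optimal policy, or if the approximate value function lies below the optimal one. The second condition is weaker than the Bellman feasibility assumed originally. When the horizon is known in advance and unaffected by states and actions, we also recover strong duality, the improvement guarantees for Bellman feasible approximations, and, whenever the inner objective is defined, the recursive formula for the bound.

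Keywords: infinite horizon dynamic programs, information relaxations, duality, change of measure.

## 1. Introduction

A lower bound on the optimal cost of a dynamic program (DP) can certify that a heuristic is nearly optimal. Information relaxations produce such bounds by letting the decision maker see part of the future and charging a penalty built from an approximate value function $\bar V$. Brown and Haugh (2015, 2017; hereafter BH) showed that in a discounted DP with bounded costs, the relaxed problem may also be given different state transitions, chosen to make it short and easy to solve. Their main result is that, for Bellman feasible $\bar V$, every such reformulation gives a valid bound. The bound is at least as good as $\bar V$, and it is tight when $\bar V$ is the optimal value function.

The substantial step is validity, because the new transitions may omit states that an optimal policy visits. BH argue in five stages. They show that the control variates preserve expected costs, replace discounting by a geometric horizon, split the expectation according to the horizon, change measure on trajectories, and treat the singular part of the trajectory law with a separate lemma.

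Our proof needs none of these stages. We follow the reformulated process and, in each period, record the cost so far plus the weighted amount by which $\bar V$ underestimates the policy's true cost-to-go. This quantity starts at the true cost and ends at the reformulated cost. Its expected decrease in a period is the underestimate integrated over the omitted transitions. The decrease is therefore zero if nothing is omitted, and nonnegative if $\bar V$ is a lower bound.

The same quantity gives the inner problem recursion directly, where BH first solve a history-dependent recursion and then factor it by induction. The argument also yields slightly more than the original: an exact formula for the bias, and weak duality for every pointwise lower bound $\bar V$.

### 1.1. Literature Review and Outline

Information relaxation bounds were developed for option pricing by Rogers (2002) and Haugh and Kogan (2004), and for general finite horizon DPs by Brown, Smith, and Sun (2010). Brown and Smith (2022) survey the area. Rogers (2007) uses a change of measure to remove the effect of actions on states, and Haugh and Ruiz Lacedelli (2020) treat partially observed models. The control variates are of the kind studied by Henderson and Glynn (2002).

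For discounted problems with perfect information and the original transitions, Desai, Farias, and Moallemi (2013) and Ye, Zhu, and Zhou (2014) show that the relaxation improves on Bellman feasible bounds. The latter give a short proof from the sign of the Bellman residual. That proof does not address omitted transitions. Our proofs of strong duality and bound improvement use the same sign argument, as BH's do, and we claim no new idea there.

The closest precedent for our main step is Lemma 1 of Munos et al. (2016). They telescope Bellman residuals weighted by truncated ratios of action probabilities, in order to show that the Retrace operator is a contraction. Similar sums underlie doubly robust policy evaluation (Jiang and Li 2016). Our Proposition 2.1 uses their algebra with ratios of state transition probabilities. The contribution here is to show that this calculation can replace BH's change of measure argument.

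Section 2 sets up the model and proves the key identity. Section 3 states the duality results, and Section 4 concludes. Appendix A.1 contains the remaining proofs. Appendix A.2 verifies, for completeness, the backward induction principle that BH take as standard. Our Propositions 2.1, 3.1, 3.2, and 3.3 correspond to BH's Propositions 2.3, 3.1, 3.2, and 3.3–3.4. All numbering and comparisons refer to their March 2015 version.

## 2. Problem Formulation

### 2.1. The Primal Dynamic Program

The state space $X$ and action space $U$ are nonempty Borel spaces. The feasible actions at $x$ form a nonempty set $U(x)$, and the set of feasible pairs $(x,u)$ is Borel. Action $u$ in state $x$ at time $t$ costs $c(x,u)$ and leads to $s(x,u,w_{t+1})$, where $c$ is bounded, $c$ and $s$ are Borel, and the $w_t$ are IID. The discount factor is $\alpha\in(0,1)$. We write $P_u(x,\cdot)$ for the law of $s(x,u,w)$ and $P_uf(x)$ for the integral of $f$ against this law.

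Let $\mathcal U$ be the set of stationary policies. These may be Borel or just universally measurable, and measurability of random variables is understood up to null sets. A subscript $\mu\in\mathcal U$ means that $u=\mu(x)$. The cost $V_\mu$ of $\mu$ and the optimal cost $V$ are bounded and satisfy

$$V_\mu(x)=c(x,\mu(x))+\alpha P_\mu V_\mu(x),\qquad V(x)=\inf_{u\in U(x)}\{c(x,u)+\alpha P_uV(x)\}\tag{1}$$

(Bertsekas and Shreve 1996, Propositions 9.8 and 9.9). Like BH, we assume that some $\mu^*\in\mathcal U$ is optimal.

### 2.2. Control Variates and Reformulated Transitions

Fix a bounded Borel function $\bar V$ on $X$, with Bellman residual

$$r(x,u):=c(x,u)+\alpha P_u\bar V(x)-\bar V(x).$$

We call $\bar V$ *$\epsilon$-Bellman feasible* if $r\ge\epsilon$ on all feasible pairs, and *Bellman feasible* if $r\ge0$.

A *reformulation* adds an absorbing state $x^a$, at which all costs and value functions vanish, and replaces $s$ by Borel functions $\tilde s_t$. From now on, states follow $x_{t+1}=\tilde s_t(x_t,u_t,w_{t+1})$ from a given $x_0\in X$. The time $\tau$ at which they reach $x^a$ is assumed almost surely finite. Let $Q_{t,u}(x,\cdot)$ be the law of $\tilde s_t(x,u,w)$, and write the Lebesgue decomposition of a single transition as

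$$P_u(x,dy)=\varphi_{t,u}(x,y)\,Q_{t,u}(x,dy)+N_{t,u}(x,dy).\tag{2}$$

We fix a finite, nonnegative, jointly Borel version of $\varphi$ (such a version exists; see Dellacherie and Meyer 1982, V.58), with $\varphi_{t,u}(x,x^a)=0$. The measure $N_{t,u}(x,\cdot)\ge0$ describes the omitted transitions. It vanishes exactly when $P_u(x,\cdot)\ll Q_{t,u}(x,\cdot)$.

For example, the *strong stochastic shortest path (SSP) formulation* absorbs with probability $1-\alpha$ and otherwise follows $P$, so $\varphi=1/\alpha$ on $X$. A *truncated horizon model* absorbs at a fixed time.

Along a trajectory, set

$$r_t:=r(x_t,u_t),\qquad \varphi_t:=\varphi_{t,u_t}(x_t,x_{t+1}),\qquad W_t:=\alpha^t\varphi_0\cdots\varphi_{t-1},$$

with $W_0=1$ and $W_t=0$ for $t\ge\tau$. The reformulated cost of a policy $\pi$, denoted $\tilde c_\tau(\pi)$ in BH, is

$$C(\pi):=\bar V(x_0)+\sum_{t<\tau}W_tr_t.$$

### 2.3. A Gap Identity

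Given functions $f_t$, define

$$M_t:=\bar V(x_0)+\sum_{j<t}W_jr_j+W_tf_t(x_t).\tag{3}$$

Whatever the $f_t$ are, this process starts at $\bar V(x_0)+f_0(x_0)$ and equals $C(\pi)$ from time $\tau$ on. Let $\mathcal F_t:=\sigma(w_1,\dots,w_t)$.

**Proposition 2.1. (Gap Identity)** *Let $\mu\in\mathcal U$ and $h:=V_\mu-\bar V$. Then $C(\mu)$ is integrable and*

$$V_\mu(x_0)-\mathbb E[C(\mu)]=\alpha\,\mathbb E\Big[\sum_{t<\tau}W_t\,N_{t,\mu}h(x_t)\Big].\tag{4}$$

*In particular:*

*(i) If $P_\mu(x,\cdot)\ll Q_{t,\mu}(x,\cdot)$ for all $t$ and $x$, then $\mathbb E[C(\mu)]=V_\mu(x_0)$.*

*(ii) If $\bar V\le V_\mu$, then $\mathbb E[C(\mu)]\le V_\mu(x_0)$. Every Bellman feasible $\bar V$ satisfies this condition.*

**Proof.** By (1), $r(x,\mu(x))=h(x)-\alpha P_\mu h(x)$. Take $f_t=h$ in (3). Then $M_0=V_\mu(x_0)$ and, for $t<\tau$,

$$M_t-M_{t+1}=\alpha W_t\big[P_\mu h(x_t)-\varphi_t\,h(x_{t+1})\big].$$

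By (2), the bracket has conditional mean $N_{t,\mu}h(x_t)$ given $\mathcal F_t$. Also by (2), $\varphi_t$ has conditional mean at most one, so $\mathbb E[W_t]\le\alpha^t$ and $\mathbb E|M_t-M_{t+1}|\le2\alpha^{t+1}\|h\|_\infty$. We may thus sum over $t$ and take expectations term by term, which gives (4).

The right side of (4) is zero if $N_{t,\mu}=0$ and nonnegative if $h\ge0$. Finally, if $r\ge0$, then $h\ge\alpha P_\mu h\ge\alpha\inf h$, which forces $\inf h\ge0$. $\square$

The proof uses only the nonnegativity of $N$, not its singularity. Part (ii) therefore remains true for any smaller nonnegative Borel weights, such as $\min(\varphi,K)$ with a constant $K\ge0$.

## 3. Information Relaxations and Duality

### 3.1. Main Duality Results

A *relaxation* is a filtration $\mathbb G=\{\mathcal G_t\}$ on the space of scenarios $(w_1,w_2,\dots)$ with $\mathcal G_t\supseteq\mathcal F_t$. Let $\mathcal U_{\mathbb G}$ consist of the feasible policies whose actions $u_t$ are $\mathcal G_t$-measurable. The information relaxation bound is

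$$L:=\inf_{\pi\in\mathcal U_{\mathbb G}}\mathbb E[C(\pi)].$$

Throughout, $0\cdot(\pm\infty)=0$, and an expectation is $+\infty$ whenever that of the positive part is.

**Proposition 3.1. (Weak Duality)** *For any reformulation and any relaxation, $L\le V_\mu(x_0)$ whenever $\mu\in\mathcal U$ meets either condition of Proposition 2.1. In particular, $L\le V(x_0)$ if an optimal policy meets condition (i), if $\bar V\le V$, or if $\bar V$ is Bellman feasible.*

For the remaining results we assume, as BH do, that the horizon is exogenous and known. That is, whether $\tilde s_t(x,u,w)=x^a$ depends only on $t$ and $w$, and $\tau$ is $\mathcal G_0$-measurable. Write $\mathbb E_t$ for expectation given $\mathcal G_t$, using the regular versions fixed in Appendix A.2.

The *inner problem value functions* are $V^{\mathbb G}_t:=\bar V+D_t$, where $D_\tau:=0$ and, for $t<\tau$,

$$D_t(x):=\inf_{u\in U(x)}\Big\{r(x,u)+\alpha\,\mathbb E_t\big[\varphi_{t,u}(x,y)\,D_{t+1}(y)\big]\Big\},\qquad y=\tilde s_t(x,u,w_{t+1}).\tag{5}$$

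This is BH's recursion (12) with $\bar V(x)$ subtracted from both sides.

We say that *the inner objective is defined* if, for each $\pi\in\mathcal U_{\mathbb G}$, almost surely at least one of $\mathbb E_0[C(\pi)^+]$ and $\mathbb E_0[C(\pi)^-]$ is finite. This only rules out $\infty-\infty$, and BH leave it implicit. It holds automatically if $\bar V$ is Bellman feasible, if the likelihood ratios are bounded in each period, or if information is perfect.

**Proposition 3.2. (Inner Problem Recursion and Strong Duality)** *Suppose the horizon is exogenous and known.*

*(i) If the inner objective is defined, then $L=\mathbb E[V^{\mathbb G}_0(x_0)]$.*

*(ii) If $\bar V=V$, then $V^{\mathbb G}_t(x)=V(x)$ for all $x$ and $t<\tau$, in every scenario, and $L=V(x_0)$.*

### 3.2. Analysis of the Bounds

Let $\gamma_t:=\alpha\inf\varphi_{t,u}(x,y)$, where the infimum is over $x,y\in X$ and $u\in U(x)$. Define $\kappa_{\tau-1}:=1$ and $\kappa_t:=1+\gamma_t\kappa_{t+1}$.

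When $\tilde s_t$ and $\varphi$ do not depend on time, write $\gamma$ for $\gamma_t$ and $\beta$ for the one-period probability of avoiding absorption. Then $\delta:=\beta\gamma/\alpha$ is the infimum of the likelihood ratio conditional on avoiding absorption. Finally, let $V^{\mathbb G}_{t,\mu}$ be defined like $V^{\mathbb G}_t$, with $u=\mu(x)$ in place of the infimum in (5).

**Proposition 3.3. (Bound Guarantees)** *Suppose the horizon is exogenous and known. The following hold for all $x\in X$ and $t<\tau$, and those not involving expectations hold in every scenario.*

*(i) If $\bar V$ is $\epsilon$-Bellman feasible with $\epsilon\ge0$, then $V^{\mathbb G}_t(x)\ge\bar V(x)+\kappa_t\epsilon$.*

*(ii) If, in addition, the reformulation does not depend on time, then $\kappa_t=\sum_{j=0}^{\tau-t-1}\gamma^j$ and*

$$\mathbb E[V^{\mathbb G}_0(x_0)]\ge\bar V(x_0)+\frac{\epsilon}{1-\alpha\delta}.$$

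*(iii) In the strong SSP formulation, (i) and (ii) hold for $\epsilon$ of either sign, with $\gamma=\delta=1$ and $\kappa_t=\tau-t$.*

*(iv) For $\mu\in\mathcal U$, we have $V^{\mathbb G}_t(x)\le V^{\mathbb G}_{t,\mu}(x)$. Moreover, $\mathbb E[V^{\mathbb G}_{t,\mu}(x)\mid\mathcal F_t]$ equals $V_\mu(x)$ under condition (i) of Proposition 2.1, and is at most $V_\mu(x)$ under condition (ii).*

*(v) Let $\bar V$ be Bellman feasible. If two truncated horizon models with horizons $T_1\le T_2$ agree in periods $0,\dots,T_1-2$, then for $t<T_1$ the second has $V_t^{\mathbb G}(x)$ at least as large as the first.*

For Bellman feasible $\bar V$, these results combine to give $\bar V(x_0)\le\mathbb E[V_0^{\mathbb G}(x_0)]=L\le V(x_0)$.

### 3.3. A Simple Example

Validity and improvement rest on different properties of $\bar V$. Consider two states that alternate deterministically, with one action and zero costs, so $V=0$. Start in state 1 and truncate after one period. Then $L=\alpha\bar V(2)$.

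The function $\bar V=(0,-1)$ lies below $V$ but is not Bellman feasible. It gives $L=-\alpha$, which is a valid bound but is worse than $\bar V(1)$. The function $\bar V=(0,1)$ gives $L=\alpha>V(1)$, so some condition on $\bar V$ is needed once transitions are omitted.

## 4. Conclusion

The validity of a reformulated information relaxation can be checked one transition at a time. By (4), a policy's reformulated cost is biased only through the error of $\bar V$ on omitted transitions, so a pointwise lower bound suffices for weak duality. Bellman feasibility supplies such a bound and also guarantees improvement. We have used discounting and bounded costs to justify summing the increments, and we have not treated undiscounted problems.

## A. Proofs and Technical Details

### A.1. Proofs

**Proof of Proposition 3.1.** Stationary policies belong to $\mathcal U_{\mathbb G}$, so $L\le\mathbb E[C(\mu)]$. Apply Proposition 2.1, taking $\mu$ optimal for the last statement. $\square$

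**Proof of Proposition 3.2.** For (i), take $f_t=D_t$ in (3), so that $M_0=V_0^{\mathbb G}(x_0)$ and $M_\tau=C(\pi)$. Multiplying (5) by $W_t\ge0$ and adding the cost already incurred gives

$$M_t=\inf_{u_t\in U(x_t)}\mathbb E_t[M_{t+1}],\qquad t<\tau.\tag{6}$$

Working back from $\tau$, we obtain $M_0\le\mathbb E_0[C(\pi)]$ for every $\pi$, with equality if $\pi$ selects minimizers. Averaging gives $L=\mathbb E[M_0]$. Appendix A.2 carries out this last step in full, including the case of unattained infima.

For (ii), equation (1) says that $\inf_u r(x,u)=0$ for every $x$. Hence $D_t\equiv0$ solves (5). Also $C(\pi)\ge V(x_0)$ for every $\pi$, so Proposition 3.1 gives $L=V(x_0)$. $\square$

**Proof of Proposition 3.3.** We have $D_{\tau-1}=\inf_ur\ge\epsilon$. If $t<\tau-1$ and $D_{t+1}\ge\kappa_{t+1}\epsilon\ge0$, then (5) gives $D_t\ge\epsilon+\gamma_t\kappa_{t+1}\epsilon=\kappa_t\epsilon$. This proves (i).

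For (ii), note that $\mathbb P(\tau>j)=\beta^j$ and $\delta\le\int\varphi\,dQ\le1$. Therefore

$$\mathbb E[\kappa_0]=\sum_{j\ge0}(\beta\gamma)^j=\frac1{1-\alpha\delta}.$$

In (iii), $\alpha\varphi=1$ before absorption, so the step proving (i) does not need the sign of $\epsilon$.

The right side of (5) is nondecreasing in $D_{t+1}$, and fixing the action cannot decrease it. This gives the first claim in (iv). It also gives (v), because at time $T_1-1$ the continuation term is zero in the first model and nonnegative, by (i), in the second.

For the rest of (iv), restart the reformulation from $x$ at time $t$, and let $C'$ be the resulting cost of $\mu$. Equation (6) with the action fixed gives $V^{\mathbb G}_{t,\mu}(x)=\mathbb E_t[C']$ on $\{\tau>t\}$. Since $C'$ depends only on $w_{t+1},w_{t+2},\dots$, conditioning on $\mathcal F_t\subseteq\mathcal G_t$ yields $\mathbb E[C']$. Now apply Proposition 2.1 to the restarted problem. $\square$

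### A.2. Backward Induction in Borel Spaces

We now justify the passage from (6) to $L=\mathbb E[M_0]$. The argument is standard, and its only application is Proposition 3.2(i).

*Measurability.* Discard the null set $\{\tau=\infty\}$. We take $\mathbb E_t$ to be integration against a regular conditional probability $\rho_t(\omega,\cdot)$, chosen so that it is carried by $\{\tau=\tau(\omega)\}$ for every $\omega$.

A function $f$ is *lower semianalytic* if each set $\{f<b\}$ is analytic. We use two facts from Bertsekas and Shreve (1996, Lemma 7.30 and Propositions 7.47–7.49).

(a) Lower semianalytic functions are universally measurable and include the Borel functions. The class is preserved by sums, multiplication by nonnegative Borel functions, precomposition with Borel maps, integration against Borel stochastic kernels, and partial minimization over a Borel set.

(b) An analytic subset of a product of Borel spaces has a universally measurable selection on its projection (the Jankov–von Neumann theorem).

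By (a) and backward induction on each event $\{\tau=n\}$, the expression in braces in (5) has the form $q_t(x,u,\rho_t)$ with $q_t$ lower semianalytic. A $\mathcal G_t$-measurable pair $(x_t,u_t)$ is almost surely constant under $\rho_t$, so it may be substituted for $(x,u)$. This justifies (6).

Next apply (b) to $\{(x,\rho,b,u):u\in U(x),\ q_t(x,u,\rho)<b\}$. It follows that, for any real $\mathcal G_t$-measurable $B>M_t$, some $\mathcal G_t$-measurable action achieves $\mathbb E_t[M_{t+1}]<B$. Where $W_t=0$, any action does.

*The two inequalities.* Since the inner objective is defined, the tower property applies to each $C(\pi)$. Thus (6) gives $M_0\le\mathbb E_0[C(\pi)]$, and hence $\mathbb E[M_0]\le L$. Taking $\pi=\mu^*$ shows that $M_0^+$ is integrable.

For the reverse inequality, put $Y^{(k)}:=\max(Y,-k)+1/k$. Monotone convergence and our convention give $\mathbb E_t[Y^{(k)}]\downarrow\mathbb E_t[Y]$. Fix $k$ and set $B_0:=M_0^{(k)}$, which is integrable.

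Given a real $B_t>M_t$ with $t<\tau$, choose $u_t$ with $\mathbb E_t[M_{t+1}]<B_t$. Then set $B_{t+1}:=M_{t+1}^{(j)}$, where $j$ is the least positive integer with $\mathbb E_t[M_{t+1}^{(j)}]\le B_t$. Almost surely $B_{t+1}$ is real and exceeds $M_{t+1}$, so the construction continues until $\tau$. The resulting policy $\pi$ has $C(\pi)<B_\tau$, and working backward gives $\mathbb E_0[C(\pi)]\le B_0$.

In particular, the $\mathcal G_0$-events $A_m:=\{\mathbb E_0[C(\pi)^+]\le m\}$ increase to an event of probability one. Following $\pi$ on $A_m$ and $\mu^*$ elsewhere shows that

$$L\le\mathbb E[B_0\mathbf 1_{A_m}]+\mathbb E[C(\mu^*)\mathbf 1_{A_m^c}].$$

Letting $m\to\infty$ and then $k\to\infty$ gives $L\le\mathbb E[M_0]$. $\square$
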